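# The magnification law of self-organizing maps for sequences and trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A self-organizing map for structured data (SOMSD) quantizes a label together with the lattice positions of the winners for the subtrees. It therefore generates part of its own input distribution. In 2003, Hammer, Micheli, and Sperduti asked for the magnification factor of such a map and for its dependence on the depth and on the weights $\alpha,\beta$ of label and context. They also asked whether Hebbian learning and exact cost minimization can lead to different results. We answer these questions for stationary data, in the limit of many neurons and vanishing neighborhood.

Let $m=n+kd$, where $n$ is the label dimension, $k$ the fan-out, and $d$ the lattice dimension. Consider topology preserving maps whose Hebbian objective cannot be improved by relocating one neuron. We prove that they magnify independent labels at depth $h$ with the exponent
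$$1-\Big(\frac{2}{m+2}\Big)^{h+1},$$
whatever $\alpha$ and $\beta$ are. A corresponding law holds for dependent labels. The law is valid up to a constant factor that does not depend on the data. For asymptotically optimal maps with two regularity properties it is exact, and it gives the sharp constant of the quantization error. For independent labels we construct maps satisfying all these hypotheses asymptotically.

Exact cost minimization behaves differently. On trees, its minimizers retain only a bounded amount of information about the subtrees, however large the map is.

## 1 Introduction

A magnification law describes how a trained map distributes its neurons. For vectors with density $p$ on $\mathbb R^n$, the weights of an optimal quantizer have an asymptotic density proportional to $p^{n/(n+2)}$ [1, 8, 20]. The same exponent has been derived for neural gas [14], and the exponent $2/3$ for Kohonen's one-dimensional map [15]. Such laws tell us how much of a map is spent on rare events, and they are the basis of methods for controlling this share [18].

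Recursive maps extend self-organization to sequences and trees. Examples are the recursive SOM [19] and SOMSD [11]. Hammer, Micheli, and Sperduti [12] placed these models in one framework. They showed that Hebbian learning follows the gradient of the quantization cost after the dependence of the contexts on the weights has been dropped. Their closing questions include the magnification factor, the possibility of topology preservation, and the effect of the dropped terms. Later work has treated induced metrics and capacity [13] and the Markovian organization of contractive maps [16]. Quantization bounds have also been used to count the states needed for recursive prediction [5]. To our knowledge, no magnification law has been obtained for SOMSD.

The classical theory does not apply directly. The distribution to be quantized is unknown, it changes with the number $N$ of neurons, and its context coordinates are discrete. It also depends on which weight is placed at which lattice position. A priori it might concentrate on a vanishing part of the lattice.

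The mechanism that determines it is a contraction. Put $\rho=2/(m+2)$. A good quantizer gives a cell a probability proportional to the $\rho$th power of the local input density. That density is the product of the label density and $k$ winning frequencies. Every recursive step therefore raises the influence of a label to the power $\rho$. For scalar time series on a planar lattice, the resulting magnification exponents are $3/5,\ 21/25,\ 117/125,\dots$. We make this argument rigorous without assuming that the map has a continuum limit.

The terms dropped by Hebbian learning turn out to matter greatly. Take binary trees with scalar labels on a planar lattice. Maps that are stable for the Hebbian objective use all neurons and have cost of order $N^{-2/5}$. The true minimum of the cost has order $N^{-2/3}$. It is reached only by maps that effectively use $O(N^{1/3})$ neurons and forget almost everything below the root.

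We first define the model and show that stable maps cannot collapse. We then prove the magnification law and construct topology preserving maps to which it applies. Finally we treat exact cost minimization. As with the classical exponent $n/(n+2)$, the results concern optimized configurations. We do not prove that a stochastic training run finds them.

## 2 Structure processing maps for stationary data

Fix integers $n,d,k\ge1$ and constants $\alpha,\beta>0$, and put
$$m=n+kd,\qquad \rho=\frac2{m+2},\qquad \sigma=\alpha^{n/2}\beta^{kd/2}.$$
We assume $k\rho<1$ throughout. This is automatic if $d\ge2$ or $k\le2$.

### The data

Let $\mathcal T$ be the set of complete infinite $k$-ary trees with labels in $[0,1]^n$. We write $x(t_1,\dots,t_k)$ for the tree with root label $x$ and subtrees $t_j$. For a node $v$, let $|v|$ be its depth, $x_v(t)$ its label, and $t^v$ the subtree rooted at $v$. The root has depth $0$. The space $\mathcal T$ is compact in the metric
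$$D(t,t')=\sum_v(2k)^{-|v|}\,|x_v(t)-x_v(t')|,$$
which is a recursive metric of the kind used in [12, Section 8].

The data are a random tree $T=X(T_1,\dots,T_k)$ with law $P$. The subtrees $T_j$ are independent and also have law $P$. Given the subtrees, $X$ has the density $x\mapsto p(x(T_1,\dots,T_k))$, where $p:\mathcal T\to(0,\infty)$ is continuous. For $k=1$ this is a stationary time series with a positive continuous conditional density given the past. We speak of *independent labels* if $p$ depends only on the root label, and then write $p(x)$.

### The map

The set $\mathcal N$ of neurons consists of the centers of the $N=L^d$ congruent subcubes of $[0,1]^d$. This is equivalent to using integer indices and the context weight $\beta/L^2$. Neuron $i$ has a weight $W_i=(w_i,c_i^1,\dots,c_i^k)$ in $\Omega=[0,1]^m$. On $\Omega$ we use the norm
$$\|(x,r_1,\dots,r_k)\|^2=\alpha|x|^2+\beta\sum_j|r_j|^2,$$
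with closed balls $B(y,r)\subseteq\Omega$. The winner for $z\in\Omega$ is the neuron with the nearest weight, ties being broken in a fixed order. The set $V_i$ of points won by $i$ is convex.

A *map* consists of weights and a stationary joint law of a tree $T$ and its winner $S\in\mathcal N$. Stationarity means the following. Take independent copies $(T_j,S_j)$ of $(T,S)$ and draw $X$ from $p(\,\cdot\,(T_1,\dots,T_k))$. Then $X(T_1,\dots,T_k)$ and the winner for $(X,S_1,\dots,S_k)$ again have the law of $(T,S)$. If there are several stationary laws, any one may be chosen.

Let $q$ be the law of $S$ and $\mu$ the law of the input $(X,S_1,\dots,S_k)$. Let $\mu_0$ be the product of Lebesgue measure on $[0,1]^n$ and the uniform distribution on $\mathcal N^k$. For $z=(x,i_1,\dots,i_k)$ we have
$$\frac{d\mu}{d\mu_0}(z)=\bar p(z)\prod_jNq(i_j),\qquad \bar p(z)=\mathbb E\big[p(x(T_1,\dots,T_k))\mid S_j=i_j\text{ for all }j\big].\tag{1}$$
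For a family $W'$ of points put $e_\mu(W')=\int\operatorname{dist}(z,W')^2\,d\mu(z)$. The *cost* of the map is $\mathcal E=e_\mu(W)$. Up to a factor $1/2$, this is the cost per node of [12] once the neighborhood has shrunk to the winner.

We consider sequences of maps with $L\to\infty$ and put $\delta=N^{-1/m}$. Note that $1/L=o(\delta)$. *Almost all* neurons means all but $o(N)$. Constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on all fixed parameters, but not on $N$ or on the neuron.

Comparing balls with products of intervals gives a constant $C_m$, depending only on $m$, such that
$$\frac{r^m}{C_m\sigma}\le\mu_0(B(y,r))\le\frac{C_mr^m}{\sigma}\qquad\text{for } y\in\Omega,\quad \frac{2\sqrt{m\beta}}L\le r\le\min(\sqrt\alpha,\sqrt\beta).\tag{2}$$
The upper bound also holds for larger $r$.

## 3 Hebbian learning

Hebbian learning descends $W\mapsto e_\mu(W)$ with $\mu$ held fixed, whereas exact minimization also accounts for the dependence of $\mu$ on $W$ [12, Section 5]. Even for vectors, arbitrary fixed points obey no magnification law, since they may contain dead units. The classical theory therefore considers global minimizers of $e_\mu$. A weaker condition is enough for most of our results.

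**Definition 3.1** The *utility* $u_i$ is the increase of $e_\mu(W)$ when $W_i$ is deleted. The *gain* $\kappa$ is the largest decrease of $e_\mu(W)$ obtainable by inserting one point of $\Omega$. The weights, or the map, are *$K$-stable* if $\kappa\le Ku_i$ for all $i$.

If no relocation of a single weight lowers $e_\mu$, the map is $1$-stable. Indeed, inserting a point gains at least as much after a deletion as before it. Relocation according to utility is a standard supplement to competitive learning [6].

The next lemma holds for any atomless probability measure $\mu$ on $\Omega$, with $q(i)=\mu(V_i)$ and $N\ge2$. Atomlessness gives $\kappa>0$. The technique of comparing insertions and deletions is known from the local theory of optimal quantizers [9, 10].

**Lemma 3.2** *Let the weights be $K$-stable and $r>0$.*

*(a) If $\mu(B(W_i,r))\le q(i)/2$, then $q(i)r^2\le4m^2\kappa$.*

*(b) Suppose $r^2\mu(B(y,r))\ge\kappa$ for all $y\in B(W_i,4r)$. Then $V_i\subseteq B(W_i,3r)$, another weight lies within $7r$ of $W_i$, and $\kappa\le100Kr^2q(i)$.*

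*Proof.* Rescale the coordinates so that the norm is Euclidean.

(a) A part of $V_i$ of mass at least $q(i)/2$ lies outside $B(W_i,r)$. Hence, for one of the $2m$ signed coordinate vectors $u$, the points of $V_i$ with $\langle z-W_i,u\rangle\ge r/\sqrt m$ have mass at least $q(i)/(4m)$. The point $W_i+ru/\sqrt m$ lies in $\Omega$. Inserting it lowers the squared distance of each of these points by at least $r^2/m$.

(b) Every $y\in B(W_i,4r)$ has a weight within $3r$. Otherwise, inserting $y$ would gain at least $3r^2\mu(B(y,r))>\kappa$. Since $V_i$ is convex and contains $W_i$, it follows that $V_i\subseteq B(W_i,3r)$. If $\Omega$ contains a point at distance $4r$ from $W_i$, the weight nearest to that point differs from $W_i$ and lies within $7r$ of it. If there is no such point, all weights lie within $4r$ of $W_i$. In both cases $u_i\le(10r)^2q(i)$. □

We now close the feedback loop between $q$ and $\mu$. No assumption on the topology is needed.

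**Theorem 3.3** *For $K$-stable maps with $N$ large, uniformly in $i$,*
$$q(i)\asymp1/N,\qquad V_i\subseteq B(W_i,C\delta),\qquad\kappa\asymp\delta^{m+2},\qquad\mathcal E\asymp\delta^2.$$

*Proof.* Let $g_+$ and $g_-$ be the maximum and minimum of $Nq$. All utilities are positive, so $0<g_-\le1\le g_+\le N$. By (1),
$$cg_-^k\mu_0\le\mu\le Cg_+^k\mu_0.$$
Put $\kappa'=\kappa/\delta^{m+2}$ and
$$\zeta=1-\frac{2(k-1)}m=\frac{1-k\rho}{1-\rho}>0.$$

Apply Lemma 3.2(a) to a neuron with $Nq(i)=g_+$, using $r=c(g_+^{1-k}/N)^{1/m}$ with $c$ small. The upper bound in (2) is available because $r\ge cL^{-kd/m}$ and $kd<m$. We obtain $\kappa'\ge cg_+^\zeta$.

Next put $r=C\delta(\kappa'/g_-^k)^{1/(m+2)}$ with $C$ large. Then $r\ge c\delta$. If $r\le\min(\sqrt\alpha,\sqrt\beta)$, then (2) and Lemma 3.2(b) give
$$V_i\subseteq B(W_i,Cr),\qquad\kappa\le Cr^2q(i)\qquad\text{for all }i.$$
For larger $r$ the same conclusions follow from $u_i\le q(i)\operatorname{diam}(\Omega)^2$. Taking a neuron with $Nq(i)=g_-$ gives $\kappa'\le C(\kappa'/g_-^k)^\rho g_-$, that is, $\kappa'\le Cg_-^\zeta$.

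Thus $cg_+^\zeta\le\kappa'\le Cg_-^\zeta$. Since $g_-\le1\le g_+$, the numbers $g_-,g_+,\kappa'$ are all of order one, and $r\asymp\delta$. This also gives $\mathcal E\le C\delta^2$. Finally, for small $c$ the $N$ balls $B(W_i,c\delta)$ have total mass at most $1/2$, which gives the lower bound on $\mathcal E$. □

So every neuron of a stable map is in use, and $\delta$ is the resolution with which the map reads lattice positions.

## 4 Magnification

Let $T^i$ be a random tree with the law of $T$ given $S=i$. The *prototype* of neuron $i$ is the labelwise mean $t(i)=\mathbb ET^i$. In a stable map its root label is $w_i+O(\delta)$. The magnification problem asks for the limit of
$$\nu_N=\text{the empirical distribution of the prototypes }t(i),\quad i\in\mathcal N.$$

Following [12], we call a map topology preserving if close neurons stand for close data. We require this only on average, so defects are allowed.

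**Definition 4.1** A sequence of maps is *topology preserving* if, for every integer $R\ge1$, the mean of $\mathbb ED(T^i,T^{i'})$ over all pairs with $|i-i'|\le R\delta$ tends to zero. The two trees are drawn independently.

For $K$-stable maps it suffices that the functions $i\mapsto W_i$ have a common modulus of continuity. By Theorem 3.3, trees with close winners then have close root labels and close winners for their subtrees, and this can be iterated to any fixed depth.

Since $k\rho<1$, the product
$$G(t)=\prod_vp(t^v)^{\rho^{|v|+1}}$$
converges uniformly to a positive continuous function. For $t=x(t_1,\dots,t_k)$ it satisfies
$$G(t)^{1/\rho}=p(t)\prod_jG(t_j).\tag{3}$$
Write $G_i=G(t(i))$. Define a constant $\gamma$ and a probability measure $\nu$ by
$$\gamma=\mathbb E\frac1{G(T)},\qquad\frac{d\nu}{dP}=\frac1{\gamma G}.$$
For independent labels, the labels are also independent under $\nu$, and
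$$\text{a label at depth }h\text{ has density}\ \propto p^{\,1-\rho^{h+1}},\qquad\gamma=\prod_{h\ge0}\Big(\int p^{\,1-\rho^{h+1}}\Big)^{k^h}.\tag{4}$$

We first transfer (3) from trees to neurons.

**Lemma 4.2** *Let the maps be $K$-stable and topology preserving. Then $\mathbb ED(T,t(S))\to0$.*

*Moreover, fix $R$ and a set $\mathcal B$ of $o(N)$ neurons. For almost all $i$, the points $z=(x,i_1,\dots,i_k)\in B(W_i,R\delta)$ outside a set of $\mu_0$-measure $o(\delta^m)$ satisfy*
$$i_1,\dots,i_k\notin\mathcal B,\qquad\bar p(z)=p(t(i))+o(1),\qquad p(t(i))\prod_jG_{i_j}=G_i^{1/\rho}+o(1).$$

*Proof.* By Jensen's inequality, both $\mathbb ED(T^i,t(i'))$ and $D(t(i'),t(i))$ are at most $\mathbb ED(T^i,T^{i'})$. Adding these bounds, averaging over close pairs, and using $q\le C/N$ proves the first claim.

Fix a large integer $R'$. Call a neuron $l$ good if all but a fraction $o(1)$ of the neurons $i'$ within $R'\delta$ of $l$ lie outside $\mathcal B$ and satisfy $\mathbb ED(T^{i'},t(l))=o(1)$. By Markov's inequality, almost all neurons are good, provided the $o(1)$ terms decay slowly enough.

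With probability tending to one, all $S_j$ are good, and $D(T_j,t(S_j))$ and $D(T,t(S))$ are $o(1)$. In that event $t(S_j)$ is within $o(1)$ of the $j$th subtree of $t(S)$. Since $q\ge c/N$, for almost all $i$ there is such an outcome with $S=i$. Fix one.

Theorem 3.3 gives $|S_j-c_i^j|=O(\delta)$. So, for $R'$ large, the $j$th context of every point of $B(W_i,R\delta)$ is within $R'\delta$ of $S_j$. Outside a set of measure $o(\delta^m)$ we therefore have $i_j\notin\mathcal B$, and $T^{i_j}$ has mean distance $o(1)$ from the $j$th subtree of $t(i)$. The same then holds for $t(i_j)$. Also, $x$ is within $O(\delta)$ of the root label of $t(i)$. The claims follow from (1), (3), and the uniform continuity of $p$ and $G$. □

**Theorem 4.3** *There is a constant $C_0$, depending only on $n,d,k,K$, such that for every topology preserving sequence of $K$-stable maps,*
$$C_0^{-1}\gamma G_i\le Nq(i)\le C_0\gamma G_i\qquad\text{for almost all }i.$$
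*Every weak limit point $\nu'$ of $\nu_N$ satisfies $C_0^{-1}\nu\le\nu'\le C_0\nu$.*

*Proof.* For uniformly bounded functions $\chi=\chi_N$ on $\mathcal N$, call $a\ge0$ *admissible* if there are numbers $b=b_N$ with $b\le\chi\le b+a$ at almost all neurons. The infimum of the admissible numbers is the *spread* of $\chi$.

Take $\chi(i)=\log(Nq(i)/G_i)$, which is bounded by Theorem 3.3. Let $a$ be admissible, let $\mathcal B$ be the exceptional set, and put $F_i=e^{kb}G_i^{1/\rho}/\sigma\asymp1$. By (1) and Lemma 4.2, for fixed $R$ and almost all $i$,
$$(1-o(1))\,\sigma F_i\le\frac{d\mu}{d\mu_0}\le(1+o(1))\,e^{ka}\sigma F_i$$
on $B(W_i,R\delta)$, apart from a set of measure $o(\delta^m)$. On that set the density is bounded. By (2), every ball of radius $r\asymp\delta$ inside $B(W_i,R\delta)$ therefore satisfies
$$\frac{F_ir^m}{2C_m}\le\mu(B(y,r))\le2C_me^{ka}F_ir^m.$$

Apply Lemma 3.2(a) with $r^m=q(i)/(4C_me^{ka}F_i)$, and Lemma 3.2(b) with $r^{m+2}=2C_m\kappa/F_i$. Both radii are of order $\delta$, so one fixed $R$ covers all the balls involved. We obtain
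$$C_1^{-1}\kappa^{1-\rho}F_i^\rho\le q(i)\le C_1e^{k\rho a}\kappa^{1-\rho}F_i^\rho,$$
where $C_1$ depends only on $m$ and $K$.

The ratio $F_i^\rho/G_i$ does not depend on $i$. Hence $k\rho a+2\log C_1$ is admissible whenever $a$ is. The spread is thus at most $2\log C_1/(1-k\rho)$, and $a_0=1+2\log C_1/(1-k\rho)$ is admissible. Let $b$ now belong to $a_0$.

For continuous $\varphi\ge0$ on $\mathcal T$, Lemma 4.2 gives
$$\frac1N\sum_i\frac{Nq(i)}{G_i}\varphi(t(i))=\mathbb E\frac{\varphi(t(S))}{G(t(S))}\longrightarrow\mathbb E\frac{\varphi(T)}{G(T)}=\gamma\int\varphi\,d\nu.\tag{5}$$
Up to $o(1)$, the left side lies between $e^b\int\varphi\,d\nu_N$ and $e^{b+a_0}\int\varphi\,d\nu_N$. Taking $\varphi=1$ shows that $e^b-o(1)\le\gamma\le e^{b+a_0}+o(1)$. Both assertions follow with $C_0=2e^{a_0}$. □

The constant $C_0$ does not depend on $p$, $\alpha$, or $\beta$. Since $\max p/\min p$ can be arbitrarily large, and Section 5 provides examples with $K=2$ for every label density, no exponents other than those in (4) satisfy such a bound. The root is magnified as in an $m$-dimensional quantizer. With growing depth the exponent tends geometrically to $1$.

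### The exact law

To remove the constant we need optimality and some control at the scale of single cells.

**Definition 4.4** A sequence of maps is *asymptotically optimal* if $\mathcal E\le(1+o(1))\min_{W'}e_\mu(W')$. The minimum is over families of $N$ points, with $\mu$ held fixed. The sequence is *regular* if, for every integer $R\ge1$, almost all neurons $i$ satisfy:

- (R1) $\|W_i-W_{i'}\|\le R\delta$ implies $|i-i'|\le\delta$.
- (R2) Any two axis-parallel cubes of side $\delta/R$ within distance $R\delta$ of $i$ have $q$-masses with ratio $1+o(1)$.

Condition (R1) is the converse direction of topology preservation: similar weights sit at close neurons. Condition (R2) is the usual high-resolution assumption that the density is nearly constant across a cell.

We use Zador's theorem in the following form [8, Theorem 6.2]. There is a constant $J=J(m)>0$ such that the least mean squared Euclidean error of $M$ points, for the uniform distribution on a fixed box of volume $v$, is $(1+o(1))J(v/M)^{2/m}$ as $M\to\infty$. For our norm, $J$ is replaced by $J_*=J\sigma^{2/m}$.

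We need a version for varying measures. Its proof follows the classical one [1, 8]. Let $1/s$ be an integer with $s/\delta\to\infty$, and cut $\Omega$ into *boxes* $Q$ of side $s$. For a probability measure $\mu=\mu_N$ on $\Omega$ put
$$f_Q=\mu(Q)/s^m,\qquad Z=\sum_Qs^mf_Q^{1-\rho},\qquad\lambda_Q=f_Q^{1-\rho}/Z.$$

**Lemma 4.5** *Assume $f_Q\asymp1$. Assume also that $\mu$ can be coupled, with mean squared displacement $o(\delta^2)$, to the measure $\bar\mu$ that has density $f_Q$ on each $Q$. Then*
$$\min_{W'}e_\mu(W')=(1+o(1))J_*Z^{1+2/m}\delta^2.$$
*If $W$ attains this value asymptotically and has $N_Q$ points in $Q$, then*
$$\sum_Q\Big|\frac{N_Q}N-s^m\lambda_Q\Big|\to0,\qquad\sum_Q\Big|\int_Q\operatorname{dist}(z,W)^2dz-J_*\delta^2s^m\lambda_Q^{-2/m}\Big|=o(\delta^2).$$

*Proof.* The square roots of $e_\mu$ and $e_{\bar\mu}$ differ by $o(\delta)$ uniformly, so we may replace $\mu$ by $\bar\mu$. Put $M=Ns^m\to\infty$. Placing $\lfloor M\lambda_Q\rfloor$ optimal points in each box proves the upper bound.

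For the lower bound, choose $\eta\to0$ so slowly that the boundary of a box has an $\eta\delta$-net with $M'=o(M)$ points. Note that $M'\to\infty$. For $z\in Q$, the distance from $z$ to the union of this net and $W\cap Q$ is at most $\operatorname{dist}(z,W)+\eta\delta$. With $y_Q=(N_Q+M')/(M\lambda_Q)$, Zador's theorem therefore gives, uniformly in $Q$,
$$\int_Q\operatorname{dist}(z,W)^2dz\ge J_*\delta^2s^m\big[(1-o(1))(\lambda_Qy_Q)^{-2/m}-o(1)\big].\tag{6}$$
Multiplying by $f_Q$ and summing,
$$e_{\bar\mu}(W)\ge(1-o(1))J_*Z^{1+2/m}\delta^2\sum_Qs^m\lambda_Q\,y_Q^{-2/m}-o(\delta^2).$$
The numbers $s^m\lambda_Q$ form a probability vector under which $y_Q$ has mean $1+o(1)$. Comparing the strictly convex function $y^{-2/m}$ with its tangent at $1$ proves the lower bound. It also shows that asymptotic equality forces $y_Q\to1$ in mean. This is the assertion about $N_Q$.

By (6), the negative parts of the differences in the last assertion now sum to $o(\delta^2)$. The sum of these differences weighted by $f_Q$ is also $o(\delta^2)$. Hence so is the sum of their absolute values. □

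**Theorem 4.6** *Let the maps be $K$-stable, topology preserving, asymptotically optimal, and regular. Then $\nu_N\to\nu$ weakly, and*
$$\mathcal E=(1+o(1))\,J\,(\alpha^n\beta^{kd})^{1/m}\,\gamma^{(1-k\rho)/(1-\rho)}\,N^{-2/m}.$$

*Proof.* Cut $[0,1]^d$ into *blocks* of side $s$, so that every box is the product of a label cube and $k$ blocks. *Most* will mean all but a vanishing fraction. The *group* $\mathcal N_Q$ consists of the neurons with weight in $Q$. By Theorem 3.3,
$$f_Q\asymp1,\qquad q(\mathcal N_Q)=\mu(Q)+O(\delta s^{m-1}).$$
Thus $|\mathcal N_Q|\asymp Ns^m$ once $s/\delta$ is large.

First let $s/\delta$ tend to a large constant. Then the following statements hold.

1. In most boxes, (R2) and Lemma 4.2 show that $\mu$ is asymptotically uniform at every resolution $\delta/R$. Coupling $\mu$ with $\bar\mu$ inside each box therefore costs mean squared displacement $o(\delta^2)$.
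2. For almost all $i$, the conclusions of Lemma 4.2 hold on all but a fraction $o(1)$ of the box containing $W_i$.
3. For almost all $i$, the whole group of $i$ lies within lattice distance $\delta$ of $i$.
4. The mean of $D(t(i),t(i'))$ over pairs in a common block tends to zero.

By a diagonal argument, these statements remain true if $s/\delta\to\infty$ slowly enough, with $s\to0$. Fix such an $s$.

Let $\hat q(i)$ be the mean of $Nq$ over the group of $i$, and $\bar q(i)$ its mean over the block of $i$. Lemma 4.5 gives
$$\hat q(i)=(1+o(1))Zf_Q^\rho\qquad\text{for most }Q\text{ and all }i\in\mathcal N_Q.\tag{7}$$
Almost all neurons are farther than $\delta$ from the block boundaries. By statement 3, most groups therefore lie inside a single block. Hence, in most blocks, $\bar q$ equals the block mean of $\hat q$ up to $o(1)$.

Now put $\chi(i)=\log(\bar q(i)/G_i)$, and let $a$ be admissible for $\chi$, with lower endpoint $b$. For almost all $i$, with $Q$ the box of $W_i$, statement 2 and (1) give
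$$f_Q=(1+o(1))\,p(t(i))\prod_j\bar q(i_j)$$
for any point $(x,i_1,\dots,i_k)\in Q$ whose contexts are neurons. In most boxes this point can be chosen so that $b\le\chi(i_j)\le b+a$ for all $j$ and the conclusions of Lemma 4.2 hold. Together with (7), this gives
$$(1-o(1))Ze^{k\rho b}\le\hat q(i)/G_i\le(1+o(1))Ze^{k\rho(b+a)}\tag{8}$$
for almost all $i$. By statement 4, $G_i$ is within $o(1)$ of its block mean for almost all $i$. Averaging over blocks shows that (8) also holds with $\bar q$ in place of $\hat q$.

The spread of $\chi$ is therefore at most $k\rho$ times itself, so it is zero. Thus $\chi=b+o(1)$ at almost all neurons, for suitable $b=b_N$. By statement 4 we may replace $Nq$ by $\bar q$ in (5), which gives
$$e^b\int\varphi\,d\nu_N\longrightarrow\gamma\int\varphi\,d\nu.$$
Hence $e^b\to\gamma$ and $\nu_N\to\nu$. Finally, (8) with arbitrarily small $a$ gives $Z\to\gamma^{1-k\rho}$. The formula for $\mathcal E$ follows from Lemma 4.5, since $1+2/m=1/(1-\rho)$. □

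## 5 Topology preservation

The weights of SOMSD have a higher dimension than its lattice. For this reason [12] rules out perfect topology preservation for data with a density. We now show that the defects can be made negligible at no asymptotic loss in the Hebbian objective. Throughout this section the labels are independent.

Fix $\ell\ge1$ and cut $[0,1]^n$ into $\ell^n$ congruent cubes. The *type* $\tau(t)$ of a tree records the cube containing each label of depth less than $\ell$. Let $\pi(\tau)>0$ be the probability of type $\tau$.

Choose positive numbers $g(\tau)$ with $\sum_\tau\pi(\tau)/g(\tau)=1$, and cut $[0,1]^d$ into parallel slabs $U_\tau$ of volume $\pi(\tau)/g(\tau)$. We regard $g$ as a probability density that equals $g(\tau)$ on $U_\tau$. For $z=(x,r_1,\dots,r_k)$ with $r_j\in U_{\tau_j}$, let $\Phi(z)$ be the type of a tree with root label $x$ and subtrees of types $\tau_j$. Put
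$$f(z)=p(x)\prod_jg(r_j).$$
Then $\int_{\{\Phi=\tau\}}f=\pi(\tau)$.

Finally, let $\lambda$ be a function on $\Omega$ that is bounded between positive constants, is uniformly continuous on each product of a label cube and $k$ slabs, and satisfies
$$\int_{\{\Phi=\tau\}}\lambda=\operatorname{vol}U_\tau\qquad\text{for all }\tau.$$
The main example is $\lambda=f/(g\circ\Phi)$. We want a map with weight density $\lambda$ and winner density $g$. The difficulty is to obtain an exactly stationary law close to $g$.

**Proposition 5.1** *There is a sequence of maps with the following properties.*

*(a) It is regular, $q(i)\asymp1/N$, and $S\in U_{\tau(T)}$ with probability tending to one.*

*(b) $\mathcal E=(1+o(1))J_*\delta^2\int f\lambda^{-2/m}$.*

*(c) If $f/\lambda^{1+2/m}$ varies by at most a factor $K$, the maps are $(K+o(1))$-stable and $\mathcal E\le(K+o(1))\min_{W'}e_\mu(W')$.*

*Proof. Step 1: the weights.* Let $W$ be an optimal family of $N$ points for the probability density $\tilde f\propto\lambda^{1+2/m}$. It is $1$-stable for $\tilde f$. Since $\tilde f\asymp1$, Lemma 3.2 shows that all cells have mass of order $\kappa^{1-\rho}$. Hence $\kappa\asymp\delta^{m+2}$, the cells have volume of order $1/N$ and diameter $O(\delta)$, and every weight has another within $O(\delta)$.

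Choose $s$ so that $s/\delta\le\log N$ tends to infinity slowly enough for Lemma 4.5 to apply to $\tilde f$. Then $\lambda_Q=\lambda+o(1)$ on most boxes. So the number of weights with $\Phi(W_i)=\tau$ is $N\operatorname{vol}U_\tau+o(N)$, and
$$\int\operatorname{dist}(z,W)^2f(z)\,dz=(1+o(1))J_*\delta^2\int f\lambda^{-2/m}.\tag{9}$$

*Step 2: the layout.* Cut each slab into congruent rectangular *tiles* with sides of order $\delta/\log N$. There are $N'\asymp(\log N/\delta)^d$ tiles, and a tile $A$ contains $(1+o(1))N\operatorname{vol}A$ neurons.

A *bundle* consists of the weights lying in one box and having the same value $\tau$ of $\Phi$. It has $O((\log N)^m)$ members. Send each bundle independently to a uniformly random tile of its slab $U_\tau$. Since $d<m$,
$$\omega:=(\log N)^mN'/N\le N^{-c}.$$

For functions $\psi$ that are constant on tiles, define
$$(\Lambda\psi)(A)=\frac1{\int_Ag}\ \sum_{W_i\text{ sent to }A}\ \int_{V_i}f(z)\sum_j\psi(r_j)\,dz.$$
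This is a nonnegative random $N'\times N'$ matrix. Its expectation $\bar\Lambda$ has entries $O(1/N')$. Each bundle contributes an independent matrix $Y$ with a single nonzero row, whose sum is $O(\omega)$. Thus $YY^\top$ and $Y^\top Y$ are bounded, in the semidefinite order, by $O(\omega)$ times the diagonal matrices of the row sums and column sums of $Y$, respectively.

The matrix Bernstein inequality [17, Theorem 1.6] states the following. Let $Y_l$ be independent centered $N'\times N'$ matrices with spectral norms at most $a$, and let $\sum\mathbb EY_lY_l^\top$ and $\sum\mathbb EY_l^\top Y_l$ have norms at most $v$. Then
$$\Pr\Big(\big\|\textstyle\sum Y_l\big\|_2\ge u\Big)\le2N'\exp\Big(-\frac{u^2}{2v+2au/3}\Big).$$
For our centered matrices, $a$ and $v$ are $O(\omega)$. Using also the scalar Bernstein inequality for each tile, we can fix an outcome such that

- $\Delta=\Lambda-\bar\Lambda$ satisfies $\|\Delta\|_2\le\omega^{1/4}$;
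- $\Lambda1=k+o(1)$ uniformly;
- each tile $A$ receives $(1+o(1))N\operatorname{vol}A$ weights, uniformly in $A$.

Move surplus weights to tiles with a deficit. This changes a fraction $o(1)$ of the content of each tile. Within each tile, attach the weights to the neurons arbitrarily.

*Step 3: the linearized recursion.* Define the operators
$$(\Lambda_0\psi)(A)=\frac1{\pi(\tau)}\int_{\{\Phi=\tau\}}f\sum_j\psi(r_j)\quad(A\subseteq U_\tau),\qquad\Theta\psi=\int\psi g,$$
where $\Theta\psi$ is viewed as a constant function. The cells have diameter $O(\delta)$, so $\|\bar\Lambda-\Lambda_0\|_\infty\to0$.

If $\bar\psi$ denotes the slab averages of $\psi$, then
$$(\Lambda_0\psi)(\tau)=\sum_j\mathbb E[\bar\psi(\tau(T_j))\mid\tau(T)=\tau].$$
Suppose $\bar\psi$ depends only on labels of depth at least $h$. By independence, $\Lambda_0\psi$ then depends only on labels of depth at least $h+1$. Also $\Theta\Lambda_0=\Lambda_0\Theta=k\Theta$. Hence $\Lambda_0^\ell=k^\ell\Theta$, and $\Gamma=\Lambda_0-k\Theta$ satisfies $\Gamma^\ell=0$.

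Both $\Gamma$ and $\Delta$ are bounded in $\|\cdot\|_\infty$. Since $\|\Gamma\psi\|_\infty\le C\|\psi\|_{L^2}$, we have $\|\Gamma\Delta\|_\infty\to0$. For a large fixed $\ell'$ we also have
$$\|\Delta^{\ell'}\|_\infty\le\sqrt{N'}\,\omega^{\ell'/4}\to0.$$
Every word of length $\ell+\ell'$ in $\Gamma$ and $\Delta$ contains $\Gamma\Delta$, $\Gamma^\ell$, or $\Delta^{\ell'}$. So $\Xi=\Gamma+\Delta$ satisfies $\|\Xi^{\ell+\ell'}\|_\infty\to0$. Consequently
$$\|(\mathrm{Id}-\Xi)^{-1}\|_\infty\le C.\tag{10}$$

*Step 4: a stationary law.* Let $\|\psi\|_\infty\le1/2$, and let $\xi$ specify a probability distribution on the neurons of each tile. Let $q$ be the probability distribution with $q(A)\propto(1+\psi(A))\int_Ag$ and conditional distributions $\xi$. Let $q'$ be the law of the winner for an input drawn from $p\otimes q^{\otimes k}$. Write $q'(A)=(1+\psi'(A))\int_Ag$, and let $\xi'$ be its conditional distributions.

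The measure $p\otimes q^{\otimes k}$ arises from the density
$$f(z)(1+\Theta\psi)^{-k}\prod_j(1+\psi(r_j))$$
by moving points a distance $o(\delta)$. The cells are convex with diameter $O(\delta)$, so this changes the mass of each cell by $o(1/N)$. Expanding the product and using Step 2 gives, uniformly in $\psi$, $\xi$, and the tile,
$$\psi'=\Xi\psi+O(\|\psi\|_\infty^2)+o(1).$$
Let $\varepsilon\to0$ slowly. By (10), the continuous mapping
$$(\psi,\xi)\longmapsto\big((\mathrm{Id}-\Xi)^{-1}(\psi'-\Xi\psi),\ \xi'\big)$$
sends the compact convex set of pairs with $\|\psi\|_\infty\le\varepsilon$ into itself. By Brouwer's theorem it has a fixed point. At this point $\psi'=\psi$ and $\xi'=\xi$, so $q'=q$.

Placing independent winners with law $q$ at any fixed depth now gives consistent laws for the labels and winners above that depth. Kolmogorov's extension theorem supplies a stationary law of $(T,S)$.

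*Step 5: the properties.* The input law $\mu$ arises from $f\,dz$ by multiplying the density by $1+o(1)$ and moving points by $o(\delta)$. This gives $q(i)\asymp1/N$, and with (9) it gives (b). Condition (R2) holds away from the slab boundaries because $\|\psi\|_\infty\to0$.

A ball of radius $O(\delta)$ contains $O(1)$ weights. So almost all weights are farther than $R\delta$ from the moved weights, the box boundaries, and the discontinuities of $\Phi$. For such a weight, all weights within $R\delta$ lie in its tile. This proves (R1).

With probability tending to one, the winning weight was not moved and has the same value of $\Phi$ as the input. Applying this at all nodes of depth less than $\ell$ gives $S\in U_{\tau(T)}$, which completes (a).

The integrands defining a utility or an insertion gain are supported on sets of diameter $O(\delta)$. They have size $O(\delta^2)$ and Lipschitz constant $O(\delta)$. Their integrals against $\mu$ and $f\,dz$ therefore differ by $o(\delta^{m+2})$. For $f$, the weights are $K$-stable with utilities at least $c\delta^{m+2}$, because they are $1$-stable for $\tilde f$. Hence they are $(K+o(1))$-stable for $\mu$. Likewise, they are optimal within a factor $K$ for $f$, and
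$$e_\mu(W')^{1/2}=(1+o(1))\,e_f(W')^{1/2}+o(\delta)$$
uniformly in $W'$. This proves (c). □

**Theorem 5.2** *For every positive continuous label density and all $\alpha,\beta>0$, there is a sequence of maps that is $(1+o(1))$-stable, topology preserving, asymptotically optimal, and regular.*

*Proof.* Choose a tree $t_\tau$ of each type, and take $g(\tau)\propto G(t_\tau)$ and $\lambda=f/(g\circ\Phi)$. Types have diameter $O(1/\ell)$. By (3) and the uniform continuity of $G$, the ratio $f^\rho/(g\circ\Phi)$ varies by a factor that tends to $1$ as $\ell\to\infty$. The same is therefore true of $f/\lambda^{1+2/m}$.

For fixed $\ell$ and $R$, all but a vanishing fraction of the pairs of neurons within distance $R\delta$ lie in a common slab. By Proposition 5.1(a), the mean in Definition 4.1 has upper limit $O(1/\ell)$. Now let $\ell$ tend to infinity sufficiently slowly with $N$. □

Topology preservation cannot be dropped from Theorem 4.6. Take $\ell=1$, $g=1$, and $\lambda\propto p^{1-\rho}$. Proposition 5.1 then gives stable, asymptotically optimal, regular maps with
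$$\mathcal E=(1+o(1))J_*\Big(\int p^{1-\rho}\Big)^{1/(1-\rho)}\delta^2.$$
If $p$ is not constant, Jensen's inequality gives $\int p^{1-\rho^{h+1}}<(\int p^{1-\rho})^{\rho^h}$ for $h\ge1$. By (4), this cost is strictly larger than that in Theorem 4.6. Ordering a recursive map thus lowers its quantization error. For vector data the arrangement on the lattice has no effect on that error.

## 6 Learning as exact cost minimization

Let $\mathcal E^*$ be the infimum of $\mathcal E$ over all maps with $N$ neurons. This is the objective pursued by the exact gradients of [12]. We measure the *memory* of a map by the mutual information
$$\mathcal I=I(S;\,S_1,\dots,S_k),$$
and put $H_p=-\mathbb E\log p(T)$. Below, $H$ denotes entropy or differential entropy. We use the standard fact that, for a given second moment, the Gaussian has the largest differential entropy [3].

**Theorem 6.1** *Every map satisfies*
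$$\mathcal E+\frac{k\beta d}{12L^2}\ \ge\ \frac{n+d}{2\pi e}\,\big(\alpha^n(k\beta)^d\big)^{\frac1{n+d}}\left(\frac{\exp\big(H_p+(1-1/k)\,\mathcal I\big)}N\right)^{\frac2{n+d}}.$$

*Proof.* Write $\mathcal E=\alpha\mathcal E_0+k\beta\mathcal E_1$, where
$$\mathcal E_0=\mathbb E|X-w_S|^2,\qquad\mathcal E_1=\frac1k\sum_j\mathbb E|S_j-c_S^j|^2.$$
Add to $S_j$ independent noise that is uniform on a centered cube of side $1/L$. The Gaussian bound and the concavity of the logarithm give
$$\frac1k\sum_jH(S_j\mid S)\le U:=\log N+\frac d2\log\Big(2\pi e\Big(\frac{\mathcal E_1}d+\frac1{12L^2}\Big)\Big).$$
The $S_j$ are independent copies of $S$, so
$$\mathcal I\ge k\,(H(S)-U).\tag{11}$$
On the other hand, $S$ is a function of $(X,S_1,\dots,S_k)$, and $H(X\mid S_1,\dots,S_k)\ge H_p$. Therefore
$$H(S)-\mathcal I=I(S;X\mid S_1,\dots,S_k)\ge H_p-\frac n2\log\frac{2\pi e\,\mathcal E_0}n.$$
Combining this with (11) yields
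$$\frac{\exp(H_p+(1-1/k)\mathcal I)}N\le\Big(\frac{2\pi e\,\mathcal E_0}n\Big)^{n/2}\Big(2\pi e\Big(\frac{\mathcal E_1}d+\frac1{12L^2}\Big)\Big)^{d/2}.$$
Multiply by $\alpha^{n/2}(k\beta)^{d/2}$ and apply the inequality of arithmetic and geometric means. □

### Trees

For $k\ge2$, the lower bound grows exponentially with the memory.

**Theorem 6.2** *Let $k\ge2$. Then $\mathcal E^*\asymp N^{-2/(n+d)}$. Every sequence of maps with $\mathcal E=O(\mathcal E^*)$ satisfies*
$$\mathcal I=O(1),\qquad e^{H(S)}=O\big(N^{n/(n+d)}\big).$$
*In contrast, every sequence of $K$-stable maps satisfies*
$$\mathcal E\asymp N^{-2/(n+kd)},\qquad\mathcal I=\frac{kd}{n+kd}\log N+O(1),\qquad e^{H(S)}\asymp N.$$

*Proof.* Put $\varepsilon=N^{-1/(n+d)}$ and choose an $\varepsilon$-net of the label cube with $O(\varepsilon^{-n})$ points. Since $N\varepsilon^d=\varepsilon^{-n}$, these labels can be attached to neurons within $O(\varepsilon)$ of the origin. Set the context weights of these neurons to the origin, and those of all other neurons to the opposite corner. For large $N$ there is a stationary law in which the winner is simply the net point nearest to the root label. Its cost is $O(\varepsilon^2)$.

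Since $L^{-2}=o(\varepsilon^2)$, Theorem 6.1 gives the matching lower bound. It also gives $\mathcal I=O(1)$ whenever $\mathcal E=O(\varepsilon^2)$. In that case (11) yields $H(S)\le\log N+d\log\varepsilon+O(1)$.

For stable maps, Theorem 3.3 gives the claims about $\mathcal E$ and $H(S)$. The lower bound on $\mathcal I$ then follows from (11), and the upper bound from Theorem 6.1. □

For independent labels, $\mathcal I$ bounds the information that the winner carries about all labels below the root together. Exact minimization keeps this quantity bounded for every $\beta>0$, however small. By Lemma 4.2 and Theorem 5.2, stable maps can instead recover the whole tree with vanishing error in the metric $D$. So the truncation in the Hebbian rule protects the representation from collapse. A similar role has been observed for stopped gradients in self-supervised learning [2].

### Sequences

For $k=1$, the memory drops out of Theorem 6.1 and the two objectives have the same order. Their constants still differ.

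**Theorem 6.3** *Let $k=1$ and let the labels be independent. Then*
$$\Big(\frac m{2\pi e}-o(1)\Big)\sigma^{2/m}e^{2H_p/m}\delta^2\ \le\ \mathcal E^*\ \le\ (J+o(1))\,\sigma^{2/m}e^{2H_p/m}\delta^2.$$
*Unless $p$ is constant, the constant in the upper bound is strictly smaller than that in Theorem 4.6.*

*Proof.* The lower bound is Theorem 6.1. For the upper bound, fix an integer $h\ge1$ and let $\ell>h$. With $x_0,x_1,\dots$ the labels of a representative of the type $\tau$, choose
$$g(\tau)\propto\prod_{u<h}p(x_u)^{1-(u+1)/h},\qquad\lambda=f/(g\circ\Phi).$$
The exponents in this quotient telescope. As $\ell\to\infty$, $\lambda(z)$ is uniformly asymptotic to $\prod_{u<h}p(x_u)^{1/h}$, where the $x_u$ are now the labels of any sequence of type $\Phi(z)$. Hence
$$\int f\lambda^{-2/m}\longrightarrow\Big(\int p^{\,1-2/(mh)}\Big)^h.$$
As $h\to\infty$, the right side tends to $e^{2H_p/m}$. Proposition 5.1(b) gives the upper bound.

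For nonconstant $p$, Jensen's inequality gives $\int p^{1-\theta}>e^{\theta H_p}$ for $\theta>0$. Since $\sum_{h\ge0}\rho^{h+1}=2/m$, formula (4) shows that $\gamma>e^{2H_p/m}$. □

The factor $e^{2H_p/m}$ is characteristic of entropy-coded quantization [7, 20]. Here the lattice position plays the part of the buffer in such a coder [4].

## 7 Discussion

The magnification factor of SOMSD depends on the depth, the fan-out, and the dimensions of labels and lattice. It does not depend on $\alpha$ or $\beta$. For independent labels, topology preservation can be achieved up to a vanishing fraction of defects, and it improves the quantization error. The Hebbian objective and the exact cost select different maps. On trees, only the former gives a memory that grows with the size of the map.

The scope of these conclusions is limited in three ways. The data are stationary, which is natural for time series but idealizes trees as complete and infinitely deep. The maps of Theorem 5.2 have exactly stationary winner distributions, but they optimize the Hebbian objective only up to a factor $1+o(1)$. Finally, we have compared the optima of two objectives, not the trajectories of two algorithms. The following questions remain:

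- Does stochastic Hebbian training with a shrinking neighborhood and relocation reach stable topology preserving maps?
- Can regularity be removed from Theorem 4.6?
- Does Theorem 5.2 extend to dependent labels?
- What replaces the law for finite random trees, for a neighborhood of positive width, or for the distributed contexts of the recursive SOM?
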